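\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{ass}{Assumptions}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\En}{\mathcal E}
\newcommand{\bL}{\mathbf L}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Wavelet Localization and the Local Poincar\'e Inequality on Nearest Neighbor Graphs:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

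\begin{document}
\maketitle

\begin{abstract}
We determine for which sampling distributions the spectral wavelets of a random neighborhood graph are spatially localized, and for which the graph satisfies a local Poincar\'e inequality (LPI). The graph joins each of $n$ points, drawn from a doubling measure $\mu$ on a closed $d$-dimensional manifold, to its $k\ge C\ln n$ nearest neighbors. For $d=2$ the wavelets are localized for every $\mu$, even a singular one. For $d\ge3$ they are localized if and only if $\mu$ satisfies a conformal Sobolev inequality. (LPI) holds uniformly in $n$ if and only if $\mu$ is a strong $A_\infty$ measure in the sense of David and Semmes, which is strictly more restrictive. The case of a density bounded above and below, where we also cover $\varepsilon$-graphs, proves the localization conjecture of G\"obel, Blanchard and von Luxburg for $d\ge2$. As an application, wavelet thresholding adapts at every sample point to both the local smoothness of the signal and the local mass of $\mu$.
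\end{abstract}

\section{Introduction}

This paper asks when wavelets built from a data set alone are localized in space. The question comes from regression on an unknown manifold. G\"obel, Blanchard and von Luxburg \cite{GBL} apply dyadic band-pass filters to the Laplacian of a neighborhood graph, obtain a Parseval frame, and denoise by thresholding. The method is meant to adapt to signals whose regularity varies from place to place, and for this the frame elements must decay quickly away from their centers. Guided by the continuous theory of Coulhon, Kerkyacharian and Petrushev \cite{CKP}, they conjectured decay faster than any power, with constants independent of the sample size, for regular distributions on regular manifolds \cite[Section 3.2]{GBL}.

G\"obel and Blanchard \cite{GB} proposed to reach this through volume doubling (VD), a local Poincar\'e inequality (LPI) and heat kernel bounds. They proved (VD) and (LPI) for $\varepsilon$-graphs sampled from an Ahlfors regular measure and left localization open. They also stressed that localization appears to be more robust than convergence of the eigenvectors. More recently, Gupta, Tran and Ghosh \cite{GTG} proved heat kernel bounds with polynomial decay on $\varepsilon$-graphs and nearest neighbor graphs, for densities bounded above and below and for times exceeding a multiple of the logarithm of the degree. Divol \cite{Div} showed that a coarse Poincar\'e inequality passes from a measure to its empirical measure, and Mercer and van Gennip \cite{MG} studied uniform Sobolev inequalities on geometric graphs. Regression with graph Laplacians has been analyzed over classes of spatially homogeneous smoothness in \cite{GBT,RR}.

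Our contribution is to give conditions on the sampling measure $\mu$ that are both necessary and sufficient. We work with nearest neighbor graphs, which are designed for uneven data, and our only standing assumption on $\mu$ is doubling. Its density may vanish, be unbounded, or fail to exist. Decay is measured by the number of sample points that are closer to $x$ than $y$ is. We prove three statements.
\begin{itemize}
\item On a surface, the wavelets are localized for every doubling measure.
\item In dimension $d\ge3$, they are localized exactly when the Sobolev inequality holds for the conformal metric determined by the density of $\mu$.
\item In every dimension $d\ge2$, (LPI) holds exactly when $\mu$ is a strong $A_\infty$ measure. The same condition characterizes localization in the shortest path distance. Moreover, (LPI) by itself implies (VD).
\end{itemize}
Localization therefore persists well beyond the range of (LPI), and its proof needs a different route.

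The reason behind these results is that a nearest neighbor graph sees the manifold conformally. For smooth positive densities this is visible in the limits of its Laplacian \cite{THJ,CG} and of its shortest path distance \cite{AL}. The closest antecedents of our characterization of (LPI) come from quasiconformal geometry. They are the work of David and Semmes \cite{DS,Sem}, Murugan's link between circle packings and heat kernel bounds on planar graphs \cite{Mur}, and the $A_\infty$ property found by Kajino and Murugan for time changes of diffusions \cite{KM}. Other borrowed ideas are credited where they are used.

Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} compares the graph with the manifold. Section~\ref{sec:loc} treats localization and Section~\ref{sec:lpi} the Poincar\'e inequality. Section~\ref{sec:app} contains the proofs for an example and for the application to denoising.

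\section{Main results}\label{sec:main}

\subsection{Setting, basic notations and goals}

Let $\M$ be a compact connected smooth submanifold of a Euclidean space, without boundary and of dimension $d\ge2$. We write $\rho$ for its geodesic distance, $\vol$ for its volume, $B(x,r)$ for open geodesic balls, and $bB$ for the ball concentric with $B$ with $b$ times the radius. Throughout, $\mu$ is a \emph{doubling} Borel probability measure on $\M$:
\[
0<\mu(2B)\le2^v\mu(B)\qquad\text{for all balls }B.
\]
The vertex set $\V$ consists of $n$ independent points with law $\mu$. For $x,y\in\M$ and $0<m\le n$ put
\[
N(x,y)=n\mu\big(B(x,\rho(x,y))\big),\qquad
r_m(x)=\sup\{r\le\diam\M:\ n\mu(B(x,r))\le m\}.
\]
These are the population versions of the rank of $y$ among the neighbors of $x$, and of the distance from $x$ to its $m$th neighbor.

Let $G$ be an undirected unweighted graph on $\V$ without loops, with degrees of order $k$. Its shortest path distance is $\rho_G$, with closed balls $B_G(x,R)$. Its degree and adjacency matrices are $\mathbf D$ and $\mathbf A$. The Laplacian $\bL$ is either $k^{-1}(\mathbf D-\mathbf A)$ or $\mathbf I-\mathbf D^{-1}\mathbf A$. It is self-adjoint for $\langle f,f'\rangle=\sum_xw(x)f(x)f'(x)$, where $w=1$ or $w=\deg/k$ respectively. Norms $\|f\|_1$ and $\|f\|=\|f\|_2$ refer to the weight $w$. In both cases
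\[
\langle\bL f,f\rangle=E(f):=\frac12\sum_x|\nabla f|^2(x),\qquad
|\nabla f|^2(x):=\frac1k\sum_{y\sim x}(f(x)-f(y))^2 .
\]
Our kernel bounds also cover the symmetrically normalized Laplacian, whose kernels differ from those of $\mathbf I-\mathbf D^{-1}\mathbf A$ by the bounded factors $(\deg x/\deg y)^{1/2}$.

We recall the frame of \cite{GBL}. Fix $g:[0,\infty)\to[0,1]$ with $g=1$ on $[0,\frac12]$, $g=0$ on $[1,\infty)$, and $\sqrt g$, $\sqrt{1-g}$ smooth. Put
\[
T=(n/k)^{2/d},\qquad t_\ell=2^{-\ell}T,\qquad m(t)=k\max(1,t)^{d/2},\qquad m_\ell=m(t_\ell),
\]
\[
\bK_0=\sqrt g(T\bL),\qquad
\bK_\ell=\sqrt\zeta(t_\ell\bL)\quad(\ell\ge1),\qquad
\zeta(\lambda)=g(\lambda)-g(2\lambda)=g(\lambda)(1-g(2\lambda)).
\]
Then $\sum_{j\le\ell}\bK_j^2=g(t_\ell\bL)$ and $\sum_\ell\bK_\ell^2=\mathbf I$. The wavelets are the rows $\bK_\ell(x,\cdot)$. They vanish once $t_\ell\|\bL\|<\frac14$, and we discard those levels. In dimension $d$, a wavelet of level $\ell$ should occupy about $m_\ell$ vertices.

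\begin{defi}[localization]
The frame satisfies (LOC), with constants $t_*\ge1$ and $(C_a)_{a>0}$, if for all $a>0$
\[
|\bK_\ell(x,y)|\le\frac{C_a}{m_\ell}\Big(1+\frac{N(x,y)}{m_\ell}\Big)^{-a}
\qquad\text{whenever }x\ne y\text{ or }t_\ell\ge t_* .
\]
It satisfies (LOC$_G$), localization in the shortest path distance, if for all $a>0$
\[
|\bK_\ell(x,y)|\le\frac{C_a}{|B_G(x,\sqrt{t_\ell})|}\Big(1+\frac{\rho_G(x,y)}{\sqrt{t_\ell}}\Big)^{-a}
\qquad\text{whenever }t_\ell\ge t_* .
\]
\end{defi}

The diagonal has to be exempted at the boundedly many finest levels, because $\sum_\ell\bK_\ell^2(x,x)=1$ while $\sum_\ell1/m_\ell$ is of order $1/k$.

\begin{defi}[local Poincar\'e inequality]
The graph satisfies (LPI), with constants $C,\lambda\ge1$, if for all $x\in\V$, $R\ge1$ and $f:\V\to\mathbb R$
\[
\min_{c\in\mathbb R}\sum_{y\in B_G(x,R)}(f(y)-c)^2\le\frac{CR^2}{k}\sum_{\substack{y,z\in B_G(x,\lambda R)\\y\sim z}}(f(y)-f(z))^2 .
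\]
\end{defi}

Since the degrees are of order $k$, this is equivalent to the degree-weighted inequality of \cite{GB}. By (VD) we mean $|B_G(x,2R)|\le C|B_G(x,R)|$ for $R\ge1$.

\subsection{Asymptotics}

We assume that $k=k(n)$ satisfies
\[
k\ge C_*\ln n,\qquad k/n\to0,
\]
where $C_*$ is a sufficiently large constant depending on $\M$, $\mu$ and the constant $\Lambda$ below. Randomness enters only through the following notion.

\begin{defi}
Fix $\Lambda\ge1$. A graph on $n$ points of $\M$ is \emph{admissible} if
\begin{enumerate}
\item[(G1)] $\Lambda^{-1}n\mu(B)\le|\V\cap B|\le\Lambda n\mu(B)$ for all balls with $n\mu(B)\ge\Lambda\ln n$;
\item[(G2)] for distinct vertices, $N(x,y)\le k/\Lambda$ implies $x\sim y$, and $x\sim y$ implies $N(x,y)\le\Lambda k$.
\end{enumerate}
\end{defi}

\begin{lemma}\label{lem:adm}
There is $\Lambda=\Lambda(\M,\mu)$ such that, for large $n$ and with probability at least $1-n^{-2}$, the symmetric and the mutual $k$-nearest neighbor graphs for the ambient distance are admissible. If $\mu$ has a density bounded above and away from zero, the same holds for the $\varepsilon$-graph with $k=n\varepsilon^d$.
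\end{lemma}

A property \emph{holds uniformly} if, for some choice of its constants, it holds for all admissible graphs with $n$ large. It \emph{fails uniformly} if, for every choice of its constants, it fails for all admissible graphs with $n$ large. For the random graphs of Lemma~\ref{lem:adm}, either conclusion is then valid with probability at least $1-n^{-2}$.

Constants in $\lesssim$ and $\asymp$ may depend on $\M,\mu,\Lambda,g$ and other fixed parameters, but never on $n$, $k$, the level or the vertices. We always take $n$ large.

\subsection{Main results}

Let $p$ be the density of the absolutely continuous part of $\mu$. For Lipschitz $u$ on $\M$ put
\[
\En(u)=\int_\M|\nabla u|^2p^{\theta}\,d\vol,\qquad\theta=1-\frac2d,
\]
with $p^0=1$ everywhere if $d=2$. Put also $\delta(x,y)=\mu(B(x,\rho(x,y)))^{1/d}$.

\begin{ass}
We consider the following two conditions on $\mu$.
\begin{enumerate}
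\item[(Sob)] (For $d\ge3$, with $q=2d/(d-2)$.) There is $C$ such that for all Lipschitz $u$
\[
\|u\|_{L^q(\mu)}^2\le C\big(\En(u)+\|u\|_{L^2(\mu)}^2\big).
\]
\item[(SA)] There is a metric $\delta^*$ on $\M$ with $\delta^*\asymp\delta$.
\end{enumerate}
\end{ass}

If $\mu=p\vol$, then (Sob) is the Sobolev inequality of the Riemannian metric multiplied by $p^{2/d}$. Measures satisfying (SA) are the metric doubling, or strong $A_\infty$, measures of David and Semmes \cite{DS}. Their Euclidean examples include $A_1$ weights and Jacobians of quasiconformal maps. A density bounded above and below satisfies both conditions.

\begin{theorem}[localization]\label{thm:loc}
If $d=2$, then (LOC) holds uniformly for every doubling measure $\mu$. If $d\ge3$, then (LOC) holds uniformly if $\mu$ satisfies (Sob), and fails uniformly otherwise. Condition (Sob) implies that $\mu$ is absolutely continuous.
\end{theorem}

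\begin{theorem}[local Poincar\'e inequality]\label{thm:lpi}
Let $d\ge2$. If $\mu$ satisfies (SA), each of the following four properties holds uniformly. Otherwise each of them fails uniformly.
\begin{enumerate}
\item[(i)] (LPI).
\item[(ii)] (LOC$_G$).
\item[(iii)] $|B_G(x,R)|\asymp\min(n,kR^d)$ for all $x\in\V$ and $R\ge1$.
\item[(iv)] $\rho_G(x,y)\asymp1+(N(x,y)/k)^{1/d}$ for all distinct $x,y\in\V$.
\end{enumerate}
In particular, uniform (LPI) implies uniform (VD) and uniform (LOC).
\end{theorem}

For a density bounded above and below we have $N(x,y)\asymp n\rho(x,y)^d$. Theorem~\ref{thm:loc} then gives the estimate conjectured in \cite{GBL} and sought in \cite[Section 2.4]{GB}, at all scales.

\begin{cor}
Let $\mu$ have a density bounded above and away from zero, and let $G$ be any of the graphs of Lemma~\ref{lem:adm}. With probability at least $1-n^{-2}$, for all $a>0$ and with $h=2^{-\ell/2}$,
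\[
|\bK_\ell(x,y)|\le\frac{C_a}{nh^d}\Big(1+\frac{\rho(x,y)}h\Big)^{-a}
\qquad\text{whenever }x\ne y\text{ or }t_\ell\ge t_* .
\]
\end{cor}

One family of bounded densities already separates the two criteria.

\begin{prop}\label{prop:ex}
Fix $o\in\M$, $\alpha>0$, and $r_0$ below the injectivity radius with $|\sin\ln r_0|=1$. Let $\mu$ have density proportional to $|\sin\ln\min(\rho(o,x),r_0)|^\alpha$. Then $\mu$ is doubling and (LPI) fails uniformly. Property (LOC) holds uniformly if $(d-2)\alpha<d$, and fails uniformly otherwise.
\end{prop}

\subsection{Application: Spatially adaptive denoising}

We observe $Y(x)=f(x)+\sigma\xi_x$ for $x\in\V$, where the $\xi_x$ are independent standard Gaussian variables, independent of the sample. Take $\bL=k^{-1}(\mathbf D-\mathbf A)$, so that the vectors $\Psi_{\ell x}=\bK_\ell(x,\cdot)$ form a Parseval frame. The estimator of \cite{GBL}, with the threshold doubled, is
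\[
\hat f=\sum_{\ell,x}\operatorname{soft}\big(\langle Y,\Psi_{\ell x}\rangle,\tau_{\ell x}\big)\Psi_{\ell x},\qquad
\tau_{\ell x}=\sigma\|\Psi_{\ell x}\|\sqrt{8\ln n},
\]
where $\operatorname{soft}(z,\tau)=\operatorname{sgn}(z)(|z|-\tau)_+$. For $0<s\le1$ and $1\le\pi\le2$, let $\mathcal B(s,\pi,H)$ consist of the measurable $f$ with $|f|\le H$ and
\[
\iint_{\delta(x,y)\le h}|f(x)-f(y)|^\pi\,d\mu(x)\,d\mu(y)\le H^\pi h^{d+s\pi}\qquad(h>0).
\]

\begin{theorem}[denoising]\label{thm:den}
Suppose that $d=2$ or that (Sob) holds, and let $G$ be one of the random graphs of Lemma~\ref{lem:adm}.
\begin{enumerate}
\item[(a)] Put $H_s(x)=\max_{y\in\V\setminus\{x\}}|f(y)-f(x)|/\rho(x,y)^s$. With probability at least $1-2n^{-2}$, for all $x\in\V$ and $0<s\le1$,
\[
|\hat f(x)-f(x)|\le C_s\inf_{k\le m\le n}\Big(H_s(x)\,r_m(x)^s+\sigma\sqrt{\frac{\ln n}m}\Big).
\]
\item[(b)] For fixed $s,\pi,H,\sigma$,
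\[
\sup_{f\in\mathcal B(s,\pi,H)}\mathbb E\,\frac1n\|\hat f-f\|^2
\lesssim\Big(\frac{\ln n}n\Big)^{\frac{2s}{2s+d}}+\Big(\frac kn\Big)^{\frac{s\pi}d}\ln n .
\]
\end{enumerate}
\end{theorem}

Up to the logarithm, (a) is the usual error bound for an average over $m$ neighbors (compare \cite{Kpo}), with the best $m\ge k$ chosen separately at each point.

For a density bounded above and below, $\mathcal B(s,\pi,H)$ is a class of bounded functions in the Besov space $B^s_{\pi,\infty}$ if $s<1$, and in $W^{1,\pi}$ or $BV$ if $s=1$. Take $k\asymp\ln n$. If $s>d(1/\pi-1/2)$, the first term in (b) dominates, and it is the classical minimax rate up to the logarithm (compare \cite{DJ}). For bounded variation, (b) gives $n^{-1/d}$ up to logarithms, the rate of the nearest neighbor fused lasso \cite{MSCW}. We make no claim about smoothness $s>1$.

\section{Preliminaries: On counting points and comparing distances}\label{sec:prelim}

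\subsection{Balls and covers}

Unless stated otherwise, balls have radius $\lesssim\diam\M$, and $b$ denotes a fixed dilation factor. We use $\vol(B)\asymp r^d$ and the Poincar\'e inequality of $\M$ \cite{Bus}:
\begin{equation}\label{eq:PM}
\int_B|u-u_B|^a\,d\vol\lesssim r^a\int_B|\nabla u|^a\,d\vol\qquad(a=1,2).
\end{equation}
Here $r$ is the radius of $B$ and $u_B$ is the mean with respect to $\vol$.

Since $\M$ is connected, $B\setminus\frac12B$ contains a ball of radius $r/4$ whenever $r\le\frac12\diam\M$. Together with doubling this gives $\gamma>0$ such that
\begin{equation}\label{eq:dbl}
(r/R)^v\lesssim\frac{\mu(B(y,r))}{\mu(B(x,R))}\lesssim(r/R)^\gamma
\qquad\text{if }r\le R,\ \rho(x,y)\le bR .
\end{equation}
Thus $\mu$ has no atoms, $N(x,y)\asymp N(y,x)$, and $N(x,z)\lesssim N(x,y)+N(y,z)$. We also have $2^{-v}m\le n\mu(B(x,r_m(x)))\le m$. Comparing $B(y,r_m(y))$ with a ball $B$ of radius $r$ by means of \eqref{eq:dbl} yields
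\begin{equation}\label{eq:rad}
\Big(\frac m{n\mu(B)}\Big)^{1/\gamma}\lesssim\frac{r_m(y)}r\lesssim\Big(\frac m{n\mu(B)}\Big)^{1/v}
\qquad\text{if }y\in bB,\ m\lesssim n\mu(B).
\end{equation}
In particular $\sup_yr_k(y)\to0$, and $r_m(y)\asymp r_{m'}(z)$ if $m\asymp m'$ and $\rho(y,z)\lesssim r_{m'}(z)$. In the same way,
\begin{equation}\label{eq:rank}
\rho(x,y)\lesssim r_m(x)\big(1+N(x,y)/m\big)^{1/\gamma}.
\end{equation}

\begin{lemma}[$m$-covers]\label{lem:cover}
For $0<m\le n$ there is a cover of $\M$ by balls $B_i=B(z_i,r_m(z_i))$ such that the $\frac15B_i$ are disjoint and the $bB_i$ have bounded overlap for each fixed $b$. If $n\mu(B)\gtrsim m$, the $B_i$ meeting $B$ lie in a fixed dilate of $B$, and there are $\lesssim n\mu(B)/m$ of them.
\end{lemma}

\begin{proof}
Apply the Vitali covering lemma to the balls $B(z,r_m(z)/5)$. If $y\in bB_i$, then $r_m(z_i)\asymp r_m(y)$. The corresponding balls $\frac15B_i$ are disjoint, have measure $\gtrsim m/n$, and lie in $B(y,Cr_m(y))$, which has measure $\lesssim m/n$. This bounds the overlap. The last assertion follows from \eqref{eq:rad} by the same count.
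\end{proof}

\subsection{On counting points in balls}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Take an $m$-cover with $m=C\ln n$. For large $C$, Chernoff's bound and a union bound show that, with probability at least $1-n^{-2}$, every $B_i$ and every $\frac15B_i$ contains between half and twice its expected number of points. If $n\mu(B)/m$ is large, then by \eqref{eq:rad} the $B_i$ meeting $\frac12B$ lie in $B$. Summing over their disjoint fifths gives the lower bound in (G1). Summing over the $B_i$ meeting $B$ gives the upper bound. Enlarging small balls, we also get $|\V\cap B|\lesssim n\mu(B)+\ln n$ for all $B$.

We have $|x-y|\le\rho(x,y)\le c_\M|x-y|$ on $\M$. If $y$ is among the $k$ nearest neighbors of $x$, then $B(x,\rho(x,y)/c_\M)$ contains at most $k$ vertices, so $N(x,y)\lesssim k$. If it is not, then $B(x,2c_\M\rho(x,y))$ contains at least $k$ vertices, so $N(x,y)\gtrsim k$. Since $N(x,y)\asymp N(y,x)$, (G2) follows for both nearest neighbor graphs. For the $\varepsilon$-graph use $N(x,y)\asymp n|x-y|^d$.
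\end{proof}

From now on $G$ is admissible. Fix an $\eta k$-cover. We call its balls $B_i$ \emph{cells}, denote their radii by $\varrho_i$, and put $\V_i=\V\cap B_i$. If $B_i\cap2B_j\ne\emptyset$, then $N(x,y)\le C\eta k$ for all $x,y\in B_i\cup B_j$, with $C$ independent of $\eta$. We choose the constant $\eta\le1$ so small that $\V_i\cup\V_j$ is then a clique. We choose $C_*$ so large that (G1) gives $|\V_i|\asymp k$.

It follows that $G$ is connected, that $\varrho_i\asymp r_k$ on $bB_i$, and that
\begin{equation}\label{eq:count}
|\V\cap B(x,r_m(x))|\gtrsim m\quad(k\le m\le n),\qquad
|\{y\in\V:N(x,y)\le m\}|\lesssim m\quad(m\ge k).
\end{equation}
All degrees are $\asymp k$, so $w\asymp1$ and $\|\bL\|\lesssim1$. By \eqref{eq:rank}, an edge $x\sim y$ has length $\rho(x,y)\lesssim r_k(x)\asymp r_k(y)$.

\subsection{Cutoff functions and interpolation}

For $B=B(z,r)$ let $\chi_B=\min\{1,(2-\rho(z,\cdot)/r)_+\}$. This function equals $1$ on $B$ and $0$ outside $2B$. The next lemma is the discrete form of the conformal invariance of $\int|\nabla u|^d\,d\vol$.

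\begin{lemma}\label{lem:conf}
For every ball $B$ we have $\sum_{x\in\V}|\nabla\chi_B|^d(x)\lesssim k$. If $n\mu(B)\ge k$, then every edge $x\sim y$ on which $\chi_B$ is not constant lies in a fixed dilate $bB$, and $|\chi_B(x)-\chi_B(y)|\lesssim r_k(x)/r$.
\end{lemma}

\begin{proof}
Let $n\mu(B)\ge k$. Such an edge has an endpoint in $2B$, where $r_k\lesssim r$. This gives the second claim. The sum is then $\lesssim k\sum_i(\varrho_i/r)^d$, taken over the cells meeting $bB$, and a comparison of volumes bounds this by $Ck$. If $n\mu(B)<k$, then $|\nabla\chi_B|$ is bounded and is supported on $\lesssim k$ vertices.
\end{proof}

We pass from the graph to the manifold by a partition of unity, as in \cite{CS}. For $f:\V\to\mathbb R$ let $f_i$ be the mean of $f$ on $\V_i$, and put
\[
If=\frac{\sum_if_i\chi_{B_i}}{\sum_i\chi_{B_i}},\qquad
\omega_i^2=\frac1k\sum_{x\in\V_i}|\nabla f|^2(x).
\]

\begin{lemma}\label{lem:int}
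Let $u=If$. Then $k\sum_i\omega_i^2\lesssim E(f)$, and
\begin{equation}\label{eq:loc}
\sum_{x\in\V_i}(f(x)-f_i)^2\lesssim k\omega_i^2,\qquad
|u-f_i|+\varrho_i|\nabla u|\lesssim\omega_i\quad\text{on }B_i .
\end{equation}
Moreover, for $a=1,2$,
\begin{equation}\label{eq:glob}
n\int|u|^a\,d\mu\lesssim\|f\|_a^a,\qquad
\|f\|^2\lesssim n\int u^2\,d\mu+E(f),\qquad
n\En(u)\lesssim T E(f).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is bounded overlap. The clique property and Jensen's inequality give the first part of \eqref{eq:loc}, and also $|f_i-f_j|\lesssim\omega_i$ whenever $2B_j$ meets $B_i$. There are boundedly many such $j$, each with $\varrho_j\asymp\varrho_i$, and $\sum_j\chi_{B_j}\ge1$. This gives the second part of \eqref{eq:loc}. The first two bounds in \eqref{eq:glob} follow by summing over cells, since $n\mu(B_i)\asymp|\V_i|\asymp k$. By H\"older's inequality,
\[
\int_{B_i}p^\theta\,d\vol\le\mu(B_i)^\theta\vol(B_i)^{2/d}\lesssim(k/n)^\theta\varrho_i^2 .
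\]
Hence $n\En(u)\lesssim n(k/n)^\theta\sum_i\omega_i^2\lesssim TE(f)$.
\end{proof}

\subsection{Distance approximations}

One half of each of the properties (iii) and (iv) holds for every doubling measure.

\begin{lemma}\label{lem:dist}
For all $x,y\in\V$ and $R\ge1$,
\[
(N(x,y)/k)^{1/v}\lesssim\rho_G(x,y)\lesssim1+(N(x,y)/k)^{1/d},\qquad
|B_G(x,R)|\gtrsim\min(n,kR^d).
\]
\end{lemma}

\begin{proof}
For the lower bound we may assume $N(x,y)\ge k$. By \eqref{eq:rad}, edges starting in $B(x,\rho(x,y))$ have length $\lesssim\rho(x,y)(k/N(x,y))^{1/v}$, and a path from $x$ to $y$ has to leave this ball.

For the upper bound let $f=\rho_G(x,\cdot)$ and $u=If$. Then $\omega_i\lesssim1$, so $|\nabla u|\lesssim1/r_k$ on $\M$, and $|u-f|\lesssim1$ on $\V$. Each cell contributes $O(1)$ to $\int|\nabla u|^d\,d\vol$. For a ball with $n\mu(B)\gtrsim k$, \eqref{eq:PM} and Lemma~\ref{lem:cover} therefore give
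\[
\frac1{\vol(B)}\int_B|u-u_B|\,d\vol\lesssim\Big(\int_B|\nabla u|^d\,d\vol\Big)^{1/d}\lesssim\Big(\frac{n\mu(B)}k\Big)^{1/d}.
\]
Let $r=\max(\rho(x,y),r_k(x))$ and $z\in\{x,y\}$. Compare successively the means of $u$ on the balls $B(x,2r)$, $B(z,r)$, $B(z,r/2),\dots$, down to a radius $\asymp r_k(z)$, where $u=f(z)+O(1)$. By \eqref{eq:dbl} the $j$th difference is $\lesssim2^{-j\gamma/d}(1+N(x,y)/k)^{1/d}$. Summing bounds $|f(x)-f(y)|$ as claimed.

For $R$ above a large constant, the volume bound follows from the upper bound and \eqref{eq:count}. For smaller $R$ it follows from $\deg x\gtrsim k$.
\end{proof}

\section{Proofs of localization results}\label{sec:loc}

The positive part of Theorem~\ref{thm:loc} is contained in the following statement.

\begin{theorem}\label{thm:F}
Suppose that $d=2$ or that (Sob) holds. There is $t_*\ge1$, and for each $a>0$ there are $C_a$ and $a'\in\mathbb N$, such that every smooth $F$ on $[0,\infty)$ with support in $[0,1]$ satisfies
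\[
|F(t\bL)(x,y)|\le\frac{C_a\|F\|_{C^{a'}}}{m(t)}\Big(1+\frac{N(x,y)}{m(t)}\Big)^{-a}
\]
for all $0<t\le T$, provided that $x\ne y$ or $t\ge t_*$.
\end{theorem}

The difficulty is that the graph may contain shortcuts through sparse regions, along which $\rho_G$ is much smaller than $(N/k)^{1/d}$. Decay in $\rho_G$ is then not enough. The key step, Lemma~\ref{lem:form}, shows that these shortcuts are negligible in the sense of quadratic forms. We assume the hypothesis of Theorem~\ref{thm:F} in Sections~\ref{sec:nash}--\ref{sec:kernel}.

\subsection{A Nash inequality}\label{sec:nash}

\begin{lemma}\label{lem:trace}
Let $d=2$, let $u$ be Lipschitz, and put $\Gamma(U)=\int_U|\nabla u|^2\,d\vol$. For every ball $B$,
\[
\int_B(u-u_B)^2\,d\mu\lesssim\mu(B)\,\Gamma(2B).
\]
\end{lemma}

\begin{proof}
Let $r$ be the radius of $B$. For $x\in B$, telescoping with \eqref{eq:PM} gives
\[
|u(x)-u_B|\lesssim\Gamma(2B)^{1/2}+\sum_{j\ge0}\Gamma(B(x,2^{-j}r))^{1/2}.
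\]
By the Cauchy--Schwarz inequality, the square of the series is $\lesssim\sum_j2^{j\gamma/2}\Gamma(B(x,2^{-j}r))$. By Fubini's theorem and \eqref{eq:dbl},
\[
\int_B\Gamma(B(x,2^{-j}r))\,d\mu(x)\le\int_{2B}\mu(B(y,2^{-j}r))\,d\Gamma(y)\lesssim2^{-j\gamma}\mu(B)\Gamma(2B).
\]
Summing over $j$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:nash}
For all $f:\V\to\mathbb R$,
\begin{equation}\label{eq:N}
\|f\|^2\lesssim tE(f)+\frac{\|f\|_1^2}{m(t)}\qquad(1\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:glob}, applied with $s=t/T$, it suffices to show that Lipschitz functions satisfy
\begin{equation}\label{eq:Nc}
\|u\|_{L^2(\mu)}^2\lesssim s\,\En(u)+s^{-d/2}\|u\|_{L^1(\mu)}^2\qquad(0<s\le1).
\end{equation}
If $d=2$, take an $ns$-cover. On each of its balls Lemma~\ref{lem:trace} gives $\int_Bu^2\,d\mu\lesssim s\Gamma(2B)+s^{-1}(\int_B|u|\,d\mu)^2$, and we sum. If $d\ge3$, the inequalities of H\"older and Young give
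\[
\|u\|_{L^2(\mu)}^2\le cs\|u\|_{L^q(\mu)}^2+(cs)^{-d/2}\|u\|_{L^1(\mu)}^2 .
\]
Apply (Sob) and choose $c$ small enough to absorb the $L^2$ term.
\end{proof}

\subsection{Control of the shortcuts}

For $d\ge3$ we first derive an $A_\infty$ property from (Sob). The passage from \eqref{eq:comp} to a power law is classical in Euclidean space \cite{CF}, and we include a proof.

\begin{lemma}\label{lem:Ainf}
Let $d\ge3$ and assume (Sob). Then $\mu$ is absolutely continuous, and there is $\kappa>0$ such that for all balls $B$ and open sets $U\subset B$
\[
\vol(U)/\vol(B)\lesssim(\mu(U)/\mu(B))^\kappa .
\]
\end{lemma}

\begin{proof}
Let $B$ have radius $r$. Applying (Sob) to $\chi_{B/2}$ gives $\mu(B)^\theta\lesssim r^{-2}\int_Bp^\theta\,d\vol+\mu(B)$. If $r$ is at most a small constant $\bar r$, the last term can be absorbed. For any Borel set $U$, H\"older's inequality on $B\cap U$ and on $B\setminus U$ then gives
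\[
\mu(B)^\theta\vol(B)^{1-\theta}\lesssim\int_Bp^\theta\,d\vol
\le\mu(B\cap U)^\theta\vol(B)^{1-\theta}+\mu(B)^\theta\vol(B\setminus U)^{1-\theta}.
\]
So there is $c_0\in(0,1)$ such that, for $r\le\bar r$,
\begin{equation}\label{eq:comp}
\vol(B\setminus U)\le c_0\vol(B)\quad\Longrightarrow\quad\mu(B\cap U)\ge c_0\mu(B).
\end{equation}
If $\vol(Z)=0<\mu(Z)$, then $Z$ has a point of $\mu$-density one, since $\mu$ is doubling. This contradicts \eqref{eq:comp} with $U=\M\setminus Z$. Hence $\mu$ is absolutely continuous.

Now let $B$ be any ball, let $U_0=U\subset B$ be open and nonempty, and put $r'=\min(r,\bar r)\asymp r$. Given an open set $U_j$, we stop if some $x\in U_j$ has $\vol(B(x,r')\setminus U_j)\le c_0\vol(B(x,r'))$. Otherwise, by continuity in the radius, each $x\in U_j$ is the center of a ball $B_x$ of radius below $r'$ with $\vol(B_x\setminus U_j)=c_0\vol(B_x)$. Select disjoint $B_x$ whose fivefold dilates cover $U_j$, and add them to $U_j$ to form $U_{j+1}$. By construction and \eqref{eq:comp},
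\[
\vol(U_{j+1})\ge(1+c)\vol(U_j),\qquad
\mu(U_{j+1})\le(1+c_0^{-1})\mu(U_j),\qquad U_j\subset(j+1)B .
\]
Since $\vol((j+1)B)\lesssim(j+1)^d\vol(B)$, we stop at some $j\lesssim1+\ln(\vol(B)/\vol(U))$. At that step \eqref{eq:comp} and doubling give
\[
(1+c_0^{-1})^j\mu(U)\ge\mu(U_j)\ge c_0\mu(B(x,r'))\gtrsim(j+2)^{-v}\mu(B).
\]
Thus $\mu(U)/\mu(B)\gtrsim C^{-j}$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:form}
There is $\beta>0$ with the following property. Let $1\le t\le T$, and let $B$ be a ball of radius $r$ with $A:=n\mu(B)/m(t)\ge1$. Then $r_k/r\lesssim A^{-\beta}$ on $bB$, and for all $f:\V\to\mathbb R$
\[
\sum_{x\in\V\cap bB}\frac{r_k(x)^2}{r^2}f(x)^2\lesssim A^{-2\beta}\Big(E(f)+\frac{\|f\|^2}t\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rad}, $r_k/r\lesssim A^{-1/v}$ on $bB$. Below, $i$ runs over the cells meeting $bB$, which lie in a fixed dilate $b'B$. Let $u=If$ and $u_i=\inf_{B_i}|u|$. By Lemma~\ref{lem:int}, the left side is at most a constant times
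\[
A^{-2/v}E(f)+\Sigma,\qquad\Sigma:=k\sum_i(\varrho_i/r)^2u_i^2 .
\]

\emph{The case $d=2$.} Here $\Sigma\lesssim kr^{-2}\int_{b'B}u^2\,d\vol$. Take a $kt$-cover. A ball $B'$ of this cover that meets $b'B$ has radius $r'\lesssim A^{-1/v}r$. By \eqref{eq:PM} and Lemma~\ref{lem:trace},
\[
\int_{B'}u^2\,d\vol\lesssim r'^2\big(\Gamma(B')+u_{B'}^2\big)
\lesssim r'^2\Big(\Gamma(2B')+\frac n{kt}\int_{B'}u^2\,d\mu\Big).
\]
Summing, and using \eqref{eq:glob} with $T=n/k$, we get $\Sigma\lesssim A^{-2/v}(E(f)+\|f\|^2/t)$.

\emph{The case $d\ge3$.} Call a cell large if $(\varrho_i/r)^2>A^{-1/d}/t$. The other cells contribute $\lesssim A^{-1/d}\|f\|^2/t$ to $\Sigma$. Since $\sum_i\varrho_i^d\lesssim r^d$, there are $\lesssim A^{1/2}t^{d/2}$ large cells. Their union $U$ thus satisfies
\[
n\mu(U)\lesssim A^{1/2}m(t)=A^{-1/2}n\mu(B).
\]
Lemma~\ref{lem:Ainf} gives $\sum_{\rm large}(\varrho_i/r)^d\lesssim\vol(U)/r^d\lesssim A^{-\kappa/2}$. By H\"older's inequality, (Sob) and \eqref{eq:glob}, the large cells contribute at most a constant times
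\[
A^{-\kappa/d}k\Big(\sum_iu_i^q\Big)^{2/q}
\lesssim A^{-\kappa/d}\,\frac nT\,\|u\|_{L^q(\mu)}^2
\lesssim A^{-\kappa/d}\Big(E(f)+\frac{\|f\|^2}T\Big).
\]
As $t\le T$, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}}\label{sec:kernel}

Write $\bP_s=e^{-s\bL}$. We feed Lemma~\ref{lem:form} into Davies' method of exponential weights \cite{Dav}, in the way cutoff Sobolev inequalities are used in \cite{AB}.

\begin{lemma}\label{lem:DG}
Let $1\le t\le T$, let $B$ be a ball, and put $A=n\mu(B)/m(t)$. Then
\begin{equation}\label{eq:DG}
\|\one_{\V\setminus2B}\bP_s\one_B\|\lesssim\exp(s/t-cA^\beta)\qquad(s\ge0).
\end{equation}
If $\Phi$ is smooth on $[0,\infty)$ with support in $[0,1]$, then for each $a>0$ and a suitable $a'$
\begin{equation}\label{eq:DGF}
\|\one_{\V\setminus2B}\Phi(t\bL)\one_B\|\lesssim\|\Phi\|_{C^{a'}}(1+A)^{-a}.
\end{equation}
\end{lemma}

\begin{proof}
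We may assume $A\ge1$. Let $\psi=-cA^\beta\chi_B$. For small $c$, Lemmas~\ref{lem:conf} and~\ref{lem:form} show that $\psi$ changes by at most $1$ along each edge, and that
\begin{align*}
\langle e^\psi\bL e^{-\psi}f,f\rangle
&=E(f)-\frac2k\sum_{\text{edges }\{x,y\}}\big(\cosh(\psi(x)-\psi(y))-1\big)f(x)f(y)\\
&\ge E(f)-Cc^2A^{2\beta}\sum_{x\in\V\cap bB}\frac{r_k(x)^2}{r^2}f(x)^2\ \ge\ -\frac{\|f\|^2}t .
\end{align*}
Hence $\|e^\psi\bP_se^{-\psi}\|\le e^{s/t}$. Since $\psi=-cA^\beta$ on $B$ and $\psi=0$ outside $2B$, this gives \eqref{eq:DG}.

The function $z\mapsto\Phi(-\ln z)$, extended by zero to $z\le0$, is smooth on $[-1,1]$. Expanding it in Chebyshev polynomials $\mathsf T_j$ gives
\[
\Phi(t\bL)=\sum_{j\ge0}c_j\mathsf T_j(\bP_t),\qquad|c_j|\lesssim\|\Phi\|_{C^{a'}}(1+j)^{-a'}.
\]
The absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$. So \eqref{eq:DG} and the spectral theorem give
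\[
\|\one_{\V\setminus2B}\mathsf T_j(\bP_t)\one_B\|\lesssim\min\{1,(3e)^je^{-cA^\beta}\}.
\]
Splitting the series at $j=cA^\beta/5$ and taking $a'\ge2+a/\beta$ proves \eqref{eq:DGF}.
\end{proof}

A point mass is too concentrated for Nash's argument to give bounds uniform in the degree, so we replace it by its spread over the neighbors. Let $e_x=\one_{\{x\}}/w(x)$, so that $F(\bL)(x,y)=w(y)\langle e_x,F(\bL)e_y\rangle$. Put
\[
\Delta_x=\bL(x,x)\asymp1,\qquad\nu_x=(\Delta_x-\bL)e_x .
\]
The function $\nu_x$ is nonnegative, is $\lesssim1/k$, and is supported on the neighbors of $x$. The iteration over times and radii in the next proof follows Grigor'yan \cite{Gri}.

\begin{lemma}\label{lem:heat}
For $0\le t\le T$ we have $\|\bP_t\nu_x\|\lesssim m(t)^{-1/2}$. If $1\le t\le T$ and $A=n\mu(B(x,r))/m(t)$, then
\[
\|\one_{\V\setminus B(x,r)}\bP_t\nu_x\|\lesssim m(t)^{-1/2}\exp(-cA^\beta).
\]
\end{lemma}

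\begin{proof}
Let $J(s)=\|\bP_s\nu_x\|^2$. Then $J(s)\le J(0)\lesssim1/k$, $J'(s)=-2E(\bP_s\nu_x)$ and $\|\bP_s\nu_x\|_1\lesssim1$. By \eqref{eq:N}, for each $\tau\in[1,T]$,
\[
J'\le-\frac2{C\tau}\Big(J-\frac C{m(\tau)}\Big),\qquad\text{so}\qquad
J(t)\le e^{-t/(C\tau)}J(t/2)+\frac C{m(\tau)}.
\]
Take $\tau=c_1t$ with $c_1$ a small constant. For $t\ge1/c_1$ we obtain $m(t)J(t)\le\frac12m(t/2)J(t/2)+C'$. For $t\le1/c_1$ we have $m(t)J(t)\lesssim1$ directly. Induction gives the first claim.

For the second claim we may assume that $A$ is large. Let $B^j=B(x,2^{-j}r)$, and define $s_j$ by $s_j^{d/2}=2^{-(v+1)j}t^{d/2}$. Let $j_0$ be the first index with $s_{j_0}<1$, and redefine $s_{j_0}=0$. For $j<j_0$, doubling gives
\[
n\mu(B^{j+1})/m(s_j)\ge2^{j-v}A .
\]
Put $a_j=\|\one_{\V\setminus B^j}\bP_{s_j}\nu_x\|$. Split $\bP_{s_{j+1}}\nu_x$ into its parts inside and outside $B^{j+1}$, and apply $\bP_{s_j-s_{j+1}}$. By \eqref{eq:DG}, used with $s_j$ in place of $t$, and by the first claim,
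\[
a_j\le a_{j+1}+C\,2^{(v+1)j/2}m(t)^{-1/2}\exp\big(-c(2^jA)^\beta\big).
\]
Finally $a_{j_0}=0$ by (G2), because $n\mu(B^{j_0})\ge2^{-v}Ak>\Lambda k$. Summing over $j$ bounds $a_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}]
Fix a constant $t_*\ge1$ with $t_*\Delta_x\ge2$ for all $x$.

\emph{The case $t\ge t_*$.} The function
\[
\Phi(\lambda)=\frac{F(\lambda)e^{2\lambda}}{(\Delta_x-\lambda/t)(\Delta_y-\lambda/t)}\quad(0\le\lambda\le1),
\]
extended by zero, is smooth with $\|\Phi\|_{C^{a'}}\lesssim\|F\|_{C^{a'}}$. By the definition of $\nu_x$,
\[
\langle e_x,F(t\bL)e_y\rangle=\langle\bP_t\nu_x,\Phi(t\bL)\bP_t\nu_y\rangle .
\]
If $x=y$, the first part of Lemma~\ref{lem:heat} gives the result. Otherwise let $r=\rho(x,y)/3$, $B'=B(x,r)$ and $B=B(y,r)$. Then $B'\cap2B=\emptyset$ and $n\mu(B)\asymp n\mu(B')\asymp N(x,y)$. Split $\bP_t\nu_x$ along $B'$ and $\bP_t\nu_y$ along $B$. The pairing of the two inner parts is bounded by \eqref{eq:DGF} and the first part of Lemma~\ref{lem:heat}. Each remaining term contains an outer part and is bounded by the second part of that lemma.

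\emph{The case $t<t_*$ and $x\ne y$.} Let $\Theta$ be a $C^2$ function on a fixed interval containing the spectrum of $\bL$ and all $\Delta_x$. Newton's interpolation formula at $\Delta_y,\Delta_x$, with square brackets for divided differences, and the relation $\langle e_x,e_y\rangle=0$ give
\[
\langle e_x,\Theta(\bL)e_y\rangle
=-\Theta[\Delta_y,\Delta_x]\,\nu_y(x)+\langle\nu_x,\Theta[\Delta_y,\Delta_x,\bL]\,\nu_y\rangle .
\]
Hence $|\Theta(\bL)(x,y)|\lesssim\|\Theta\|_{C^2}/k$. A polynomial in $\bL$ of degree below $R=\rho_G(x,y)$ has zero $(x,y)$ entry. We take for $\Theta$ the function $F(t\,\cdot)$ minus its Chebyshev expansion up to degree $R-1$. Then $\|\Theta\|_{C^2}\lesssim\|F\|_{C^{a'}}R^{-va}$ for $a'$ large. By Lemma~\ref{lem:dist}, $R^v\gtrsim1+N(x,y)/k$. Since $m(t)\asymp k$, the claim follows.
\end{proof}

\begin{remark}
The bound of Theorem~\ref{thm:F} also holds for the heat kernel $\bP_t(x,y)$, for $x\ne y$ and all $0<t\le T$. Indeed $\bP_t=\sum_{j\ge0}F_j(2^{-j}t\bL)$ with $F_0(\lambda)=e^{-\lambda}g(\lambda)$ and $F_j(\lambda)=e^{-2^j\lambda}\zeta(\lambda)$, and $\|F_j\|_{C^{a'}}$ decays faster than any power of $2^{-j}$.
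\end{remark}

\subsection{Necessity of the Sobolev inequality}

We no longer assume (Sob). A property holds \emph{along a sequence} if it holds, with fixed constants, for some admissible graph for each of infinitely many $n$. This is the negation of failing uniformly.

\begin{lemma}\label{lem:nec}
\begin{enumerate}
\item[(a)] If $\bK_\ell(x,x)\lesssim1/m_\ell$ for all $x$ and all $t_\ell\ge t_*$, then \eqref{eq:N} holds.
\item[(b)] If $d\ge3$ and \eqref{eq:N} holds along a sequence, then (Sob) holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_\ell\ge t_*$. Since $0\le\bK_j^2\le\bK_j$ as operators,
\begin{equation}\label{eq:diag}
g(t_\ell\bL)(x,x)\le\sum_{j\le\ell}\bK_j(x,x),
\end{equation}
and the right side is $\lesssim1/m_\ell$. As $g(t_\ell\bL)$ is positive semidefinite, all its entries obey this bound. Now $1\le2\lambda+g(\lambda)$ gives \eqref{eq:N} for $t=t_\ell$. Every $t\in[1,T]$ is comparable to such a $t_\ell$.

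(b) Fix $u\in C^1(\M)$ and $s\in(0,1]$, and let $f=u|_\V$. The cells shrink uniformly, so
\[
\|u\|_{L^2(\mu)}^2\lesssim\|f\|^2/n+o(1),\qquad\|f\|_1/n\lesssim\|u\|_{L^1(\mu)}+o(1).
\]
Let $p_n(y)$ be the ratio of the measures $\mu$ and $\vol$ of $B(y,r_k(y))$. On $B_i$ we have $p_n\asymp(k/n)\varrho_i^{-d}$. Hence $\int p_n\,d\vol\lesssim1$, and
\[
\frac TnE(f)\lesssim(k/n)^\theta\sum_i\varrho_i^2\sup_{bB_i}|\nabla u|^2
\lesssim\int\big(|\nabla u|^2+o(1)\big)p_n^\theta\,d\vol .
\]
By differentiation of measures, $p_n\to p$ almost everywhere for $\vol$. Since $\theta<1$, the functions $p_n^\theta$ are uniformly integrable, so the last integral tends to $\En(u)$. Taking $t=sT$ in \eqref{eq:N} and passing to the limit gives \eqref{eq:Nc}. It extends to Lipschitz $u$ by smoothing and dominated convergence.

With $\En_1(u)=\En(u)+\|u\|_{L^2(\mu)}^2$ in place of $\En(u)$, inequality \eqref{eq:Nc} holds for all $s>0$. Optimizing in $s$ gives
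\[
\|u\|_{L^2(\mu)}^{2+4/d}\lesssim\En_1(u)\|u\|_{L^1(\mu)}^{4/d}.
\]
We conclude by the truncation argument of \cite{BCLS}. Apply this inequality to $u_j=\min\{(|u|-2^j)_+,2^j\}$ for $j\in\mathbb Z$, and put $b_j=2^{jq}\mu(|u|>2^j)$. We get $b_{j+1}\lesssim\En_1(u_j)^{d/(d+2)}b_j^{4/(d+2)}$. Since $\sum_j\En_1(u_j)\le\En_1(u)$, H\"older's inequality gives
\[
\sum_jb_j\lesssim\En_1(u)^{d/(d+2)}\Big(\sum_jb_j\Big)^{4/(d+2)}.
\]
As $\sum_jb_j\asymp\|u\|_{L^q(\mu)}^q<\infty$, this is (Sob).
\end{proof}

Theorem~\ref{thm:loc} follows from Theorem~\ref{thm:F} and Lemmas~\ref{lem:nec} and~\ref{lem:Ainf}.

\section{Local Poincar\'e inequality}\label{sec:lpi}

\subsection{Sufficiency of (SA)}

We use the following theorem of Semmes \cite[Theorem B.10]{Sem}; see also \cite[Section 6]{HeK}. He proves the $L^1$ inequality, and the $L^2$ form follows from \cite[Theorem 5.1]{HaK}.

\begin{theorem}[Semmes]\label{thm:Sem}
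Let $X$ be a metric space homeomorphic to a closed connected orientable $d$-manifold, $d\ge2$, with a measure $\mu$ such that $\mu(B_X(x,s))\asymp s^d$ for $s\le\diam X$. Suppose that every ball of radius $s\le\diam X/C$ can be contracted to a point inside the concentric ball of radius $Cs$. Then there is $\lambda\ge1$ such that, for all balls and all Lipschitz $u$ with pointwise Lipschitz constant $\operatorname{Lip}u$,
\[
\min_{c\in\mathbb R}\int_{B_X(x,s)}(u-c)^2\,d\mu\lesssim s^2\int_{B_X(x,\lambda s)}(\operatorname{Lip}u)^2\,d\mu .
\]
\end{theorem}

Assume (SA), write $B^*$ for the balls of $\delta^*$, and put $h=(k/n)^{1/d}$.

\emph{Properties (iii) and (iv).} Edges have $\delta^*$-length $\lesssim h$. The triangle inequality gives $\delta^*\lesssim h\rho_G$, that is, $N\lesssim k\rho_G^d$. Together with Lemma~\ref{lem:dist} and \eqref{eq:count}, this proves both properties.

\emph{Property (i).} For small $s$ and $m=Cns^d$ with $C$ large,
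\[
B^*(x,s)\subset B(x,r_m(x))\subset B^*(x,C's).
\]
The middle ball is contractible and has measure $\asymp s^d$. So Theorem~\ref{thm:Sem} applies to $(\M,\delta^*,\mu)$ if $\M$ is orientable.

If $\M$ is not orientable, we pass to its orientation double cover with the lifted measure. There we define distance as the infimum of the projected $\delta^*$-lengths of chains whose steps are shorter than half the injectivity radius of $\M$. The projection is an isometry on all balls of a fixed small radius, so the theorem applies to the cover. Applied to lifted functions, it gives the inequality on small balls of $\M$ and on $\M$ itself, hence on all balls.

Now define $u$ as $If$ was defined, but with $\chi_{B_i}$ replaced by $\min\{1,\delta^*(\cdot,\M\setminus2B_i)/h\}$. This function is $\gtrsim1$ on $B_i$, vanishes outside $2B_i$, and is $h^{-1}$-Lipschitz for $\delta^*$. As in Lemma~\ref{lem:int}, we have $|u-f_i|+h\operatorname{Lip}u\lesssim\omega_i$ on $B_i$. The cells meeting $B_G(x,R)$ lie in $B^*=B^*(x,CRh)$. With sums over the cells meeting $\lambda B^*$, and a suitable $c$,
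\[
\sum_{y\in B_G(x,R)}(f(y)-c)^2\lesssim k\sum_i\omega_i^2+n\int_{B^*}(u-c)^2\,d\mu\lesssim R^2k\sum_i\omega_i^2 .
\]
By (iv), all edges counted on the right lie in $B_G(x,C'R)$. This is (LPI).

\emph{Property (ii).} Let $1\le t\le T$. Cover $\V$ by graph balls of radius $\sqrt t$ centered at a maximal $\sqrt t$-separated set. By (iii), they have $\asymp m(t)$ vertices and their dilates have bounded overlap. Summing (LPI) over them gives \eqref{eq:N}. If $d\ge3$, Lemma~\ref{lem:nec}(b) gives (Sob). Thus (LOC) holds in every dimension, and (iii) and (iv) turn it into (LOC$_G$).

\subsection{Necessity of (SA)}

Each of the four properties leads to the volume bound
\begin{equation}\label{eq:vol}
|B_G(x,R)|\lesssim kR^d\qquad(x\in\V,\ R\ge1),
\end{equation}
and this bound forces (SA). For (iii) the bound is immediate, and for (iv) it follows from \eqref{eq:count}. For (i) we use a conformal test function, in the spirit of the eigenvalue bounds of Spielman and Teng \cite{ST}.

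\begin{lemma}
(LPI) implies \eqref{eq:vol}.
\end{lemma}

\begin{proof}
Let $S=B_G(x,R)$ and $S'=B_G(x,\lambda R)$. Fix $Q$ such that every geodesic ball of radius $2r$ can be covered by $Q$ balls of radius $r/2$. Suppose that $|S|>2Q$. Let $r\in2^{\mathbb Z}$ be minimal such that some ball $B$ of radius $r$ contains at least $|S|/(2Q)$ points of $S$. By minimality, $2B$ contains at most half of $S$. So $\chi_B$ equals $1$ on a fixed fraction of $S$ and $0$ on at least half of it. By (LPI), H\"older's inequality and Lemma~\ref{lem:conf},
\[
|S|\lesssim R^2\sum_{y\in S'}|\nabla\chi_B|^2(y)\lesssim R^2|S'|^\theta k^{2/d}.
\]
Dividing by $kR^d$ gives $|S|/(kR^d)\lesssim(|S'|/(kR^d))^\theta$. Hence the finite number
\[
W=\sup_{x\in\V,\,R\ge1}\frac{|B_G(x,R)|}{kR^d}
\]
satisfies $W\lesssim1+W^\theta$. Since $\theta<1$, we get $W\lesssim1$.
\end{proof}

This proof needs (LPI) only for $R\le c\sqrt T$, the range considered in \cite{GB}, because \eqref{eq:vol} is trivial for larger $R$.

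\begin{lemma}
If (LOC$_G$) holds along a sequence, then so does \eqref{eq:vol}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dist}, (LOC$_G$) implies the hypothesis of Lemma~\ref{lem:nec}(a). Hence $d=2$ or (Sob) holds, and Theorem~\ref{thm:F} applies. We enlarge $t_*$ so that it serves for both estimates.

Let $t_\ell\ge t_*$. The row $g(t_\ell\bL)(x,\cdot)$ sums to $1$. By Theorem~\ref{thm:F} and \eqref{eq:count}, the entries with $N(x,y)>Cm_\ell$ contribute at most $\frac12$ in absolute value if $C$ is large. The Cauchy--Schwarz inequality gives
\[
\frac1{m_\ell}\lesssim\sum_yg(t_\ell\bL)(x,y)^2\asymp g^2(t_\ell\bL)(x,x)\le g(t_\ell\bL)(x,x).
\]
Put $W=|B_G(x,\sqrt{t_\ell})|$. For $j\le\ell$, (LOC$_G$) and Lemma~\ref{lem:dist} give $\bK_j(x,x)\lesssim1/\max(W,m_j)\le(Wm_j)^{-1/2}$. Inserting this in \eqref{eq:diag} yields $1/m_\ell\lesssim(Wm_\ell)^{-1/2}$, so $W\lesssim m_\ell$. The other radii up to $\sqrt T$ follow by monotonicity, and larger radii are trivial.
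\end{proof}

\begin{lemma}
If \eqref{eq:vol} holds along a sequence, then $\mu$ satisfies (SA).
\end{lemma}

\begin{proof}
We first show that $N(x,y)\lesssim k\rho_G(x,y)^d$. The idea is that a shortcut would bring too many vertices within a few steps of $x$.

Let $R=\rho_G(x,y)\ge1$, $m=kR^d$ and $r=\rho(x,y)$, and assume $N(x,y)\ge m$. Put $h=Cr(m/N(x,y))^{1/v}$. For large $C$, \eqref{eq:rad} shows that $r_m\le h$ on $B(x,r)$, and that edges starting in this ball have length at most $h$. Follow a shortest path from $x$ to $y$ until it leaves $B(x,r)$. For each integer $j\ge0$ with $(3j+1)h<r$, it visits a vertex $z_j$ with $3jh\le\rho(x,z_j)\le(3j+1)h$.

The balls $B(z_j,r_m(z_j))$ are disjoint. Each contains $\gtrsim m$ vertices by \eqref{eq:count}, and these lie in $B_G(x,C'R)$ by Lemma~\ref{lem:dist}. By \eqref{eq:vol} the number of indices $j$ is bounded. Thus $r\lesssim h$, which means $N(x,y)\lesssim m$.

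Combining this with Lemma~\ref{lem:dist}, we have on $\V\times\V$
\[
\delta\lesssim T^{-1/2}\rho_G\lesssim\delta+T^{-1/2}.
\]
Fix distinct points $x_0,\dots,x_J\in\M$. Along the sequence choose vertices $x_j^n\to x_j$. For large $n$, \eqref{eq:dbl} gives $\delta(x_i^n,x_j^n)\asymp\delta(x_i,x_j)$. Apply the triangle inequality for $\rho_G$ and let $n\to\infty$. Since $T\to\infty$, we obtain
\[
\delta(x_0,x_J)\le C\sum_{j=1}^J\delta(x_{j-1},x_j),
\]
with $C$ independent of the chain. Give a step from $x$ to $y$ the length $\delta(x,y)+\delta(y,x)$. The infimum of the lengths of chains is then a metric comparable to $\delta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:lpi}.

\section{Proofs for the example and the application}\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $Z$ consist of $o$ and the geodesic spheres around $o$ on which $p$ vanishes. Their radii form a geometric sequence, and $p(x)\asymp(\rho(x,Z)/\rho(x,o))^\alpha$. For each fixed exponent $a$ with $a\alpha>-1$ and for $B=B(x,r)$,
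\begin{equation}\label{eq:ex}
\frac1{\vol(B)}\int_Bp^a\,d\vol\asymp\Big(\frac{\rho(x,Z)+r}{\rho(x,o)+r}\Big)^{a\alpha}.
\end{equation}
For $r\le\rho(x,o)/10$ this is the mean of a power of the distance to a hypersurface. For larger $r$ both sides are $\asymp1$, as one sees by summing over annuli around $o$. The case $a=1$ shows that $\mu$ is doubling.

Two distinct points on one of the spheres can be joined within that sphere by $J$ steps of length $O(1/J)$. By \eqref{eq:ex}, the sum of $\delta$ over these steps is $O(J^{-\alpha/d})$, which tends to zero. So (SA) fails, and Theorem~\ref{thm:lpi} applies. By Theorem~\ref{thm:loc}, it remains to show for $d\ge3$ that (Sob) holds exactly when $\alpha\theta<1$.

Suppose that $\alpha\theta<1$. Muckenhoupt and Wheeden \cite{MW} proved that the Riesz potential $I_1$ on $\mathbb R^d$ satisfies $\|W I_1\phi\|_{L^q}\lesssim\|W\phi\|_{L^2}$ for any weight $W$ with
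\[
\sup_B\Big(\frac1{|B|}\int_BW^q\Big)^{1/q}\Big(\frac1{|B|}\int_BW^{-2}\Big)^{1/2}<\infty .
\]
The Euclidean version of \eqref{eq:ex}, with $a=1$ and $a=-\theta$, verifies this for $W^q=|\sin\ln|x||^\alpha$. Since $|u|\lesssim I_1|\nabla u|$ for compactly supported $u$, normal coordinates give (Sob) for functions supported in $B(o,r_0)$. Outside $B(o,r_0/2)$ we have $p\asymp1$, and the classical Sobolev inequality applies. A partition of unity whose gradients are supported in the annulus between these radii combines the two estimates.

Suppose that $\alpha\theta\ge1$, and let $B$ be the ball bounded by one of the spheres. Let $u_\epsilon$ vanish outside $B$ and rise from $0$ to $1$, linearly in $\ln\rho(\cdot,\partial B)$, between the distances $\epsilon^2$ and $\epsilon$ from $\partial B$. As $\epsilon\to0$, we have $u_\epsilon\to\one_B$ boundedly and
\[
\En(u_\epsilon)\le\frac{C_B}{(\ln\epsilon)^2}\int_{\epsilon^2}^\epsilon s^{\alpha\theta-2}\,ds\longrightarrow0 .
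\]
So (Sob) would give $\mu(B)^\theta\le C\mu(B)$ for arbitrarily small $B$, which is false. \qed

\subsection{Proof of Theorem~\ref{thm:den}}

We work on the event that $G$ is admissible and that $\sigma|\langle\xi,\Psi_{\ell x}\rangle|\le\tau_{\ell x}$ for all $\ell,x$. There are $\lesssim n\ln n$ frame elements, so this event has probability at least $1-2n^{-2}$. On it, the coefficient errors $z_{\ell x}=\operatorname{soft}(\langle Y,\Psi_{\ell x}\rangle,\tau_{\ell x})-\bK_\ell f(x)$ satisfy
\begin{equation}\label{eq:soft}
|z_{\ell x}|\le\min\{|\bK_\ell f(x)|,2\tau_{\ell x}\},\qquad
\hat f(x)-f(x)=\sum_\ell\sum_y\bK_\ell(x,y)z_{\ell y}.
\end{equation}
By (LOC), \eqref{eq:count} and $|\bK_\ell(x,x)|\le1$, we have for every $a\ge0$
\begin{equation}\label{eq:row}
\sum_y|\bK_\ell(x,y)|\big(1+N(x,y)/m_\ell\big)^a\lesssim1 .
\end{equation}
Since $\|\Psi_{\ell x}\|^2\le\bK_\ell(x,x)$, we have $\tau_{\ell x}\lesssim\sigma\sqrt{\ln n/m_\ell}$ if $t_\ell\ge t_*$, and $\tau_{\ell x}\lesssim\sigma\sqrt{\ln n}$ at all levels.

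\emph{Part (a).} If $t_\ell\ge t_*$, level $\ell$ contributes $\lesssim\sigma\sqrt{\ln n/m_\ell}$ to the error in \eqref{eq:soft}. If $\ell\ge1$, then $\bK_\ell$ annihilates constants, so the contribution is also at most
\[
\sum_{y,z}|\bK_\ell(x,y)|\,|\bK_\ell(y,z)|\,|f(z)-f(x)|\lesssim H_s(x)\,r_{m_\ell}(x)^s .
\]
Here we used \eqref{eq:rank}, the inequality $N(x,z)\lesssim N(x,y)+N(y,z)$, and \eqref{eq:row}. Given $m$, we may assume $m\ge m(t_*)$ at the cost of a constant factor. Use the first bound for the levels with $t_\ell\ge t_*$ and $m_\ell\ge m$, which include $\ell=0$, and the second bound for the other levels. Both sums are geometric, the second by \eqref{eq:rad}. This proves (a).

\emph{Part (b).} Let $h_\ell=(m_\ell/n)^{1/d}$. For $\ell\ge1$, Jensen's inequality, \eqref{eq:row} and (LOC) give
\[
\frac1n\sum_x|\bK_\ell f(x)|^\pi\lesssim\frac1{nm_\ell}\sum_{x\ne y}\Big(1+\frac{N(x,y)}{m_\ell}\Big)^{-3}|f(x)-f(y)|^\pi .
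\]
Take the expectation of the right side and split according to the dyadic size of $N/m_\ell=(\delta/h_\ell)^d$. Since $1+s\pi/d\le2$, the result is $\lesssim H^\pi h_\ell^{s\pi}$.

Synthesis in a Parseval frame is a contraction, so $\|\hat f-f\|^2\le\sum_{\ell,x}z_{\ell x}^2$. Put $\epsilon^2=\ln n/n$, and use \eqref{eq:soft} with $\min(|c|,\tau)^2\le\tau^{2-\pi}|c|^\pi$. On our event, level $0$ contributes $\lesssim\epsilon^2$ to the risk. A level $\ell\ge1$ with $t_\ell\ge t_*$ contributes at most a constant times
\[
\min\big\{\epsilon^2h_\ell^{-d},\ (\epsilon^2h_\ell^{-d})^{1-\pi/2}h_\ell^{s\pi}\big\}.
\]
Both expressions equal $h_*^{2s}$ at $h_*=\epsilon^{2/(2s+d)}$. The first sums to $\lesssim h_*^{2s}$ over $h_\ell\ge h_*$. The second is a power of $h_\ell$. If its exponent is positive, it sums to $\lesssim h_*^{2s}$ over $h_\ell<h_*$. Otherwise each of the $O(\ln n)$ terms is at most its value at $h=(k/n)^{1/d}$, which is $\lesssim(k/n)^{s\pi/d}$ because $k\gtrsim\ln n$. The boundedly many levels with $t_\ell<t_*$ contribute $\lesssim(\ln n)^{1-\pi/2}(k/n)^{s\pi/d}$.

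Finally, $\|\hat f\|\le\|Y\|$ for every graph, so $n^{-1}\|\hat f-f\|^2$ has a bounded second moment. By the Cauchy--Schwarz inequality, the complement of our event contributes $\lesssim1/n$. \qed

\end{document}
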